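# The Price of Limited Causal Knowledge for Counterfactual Fairness: A Sharp Rate under Linear Mixing and Near-Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness (CF) is defined through a causal model that data rarely identify. One proposed remedy is to assume only that the sensitive attribute affects at most $k$ latent variables, fit such a model, and postprocess a pretrained predictor with its counterfactuals. We determine how fair this can be in the following setting. The attribute is binary, the mechanisms are invertible and possibly nonlinear, and the graph and a linear mixing map are unknown. The Hessians of the two groups' negative log-densities lie within a factor $1\pm\varepsilon$ of a common matrix, with $\varepsilon\le1/2$. The Bayes predictor is $L$-Lipschitz and the observed distribution is known. Among predictors as accurate in squared loss as the best fair one, the minimax Total Effect is, up to universal constants,
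$$L\min\Big\{1,\sqrt{\varepsilon\log(1+k\varepsilon)}\Big\}.$$
Postprocessing with any $k$-sparse, linearly mixed model that fits the data attains this rate, and imperfect fit adds one observable divergence term. Bounds based on counterfactual error cannot beat $L\varepsilon\sqrt k$, so the result tolerates exponentially more affected variables. With $k$ replaced by the dimension, the same guarantee holds for optimal transport counterfactuals, which use no causal knowledge.

## 1 Introduction

A predictor is counterfactually fair if changing a person's sensitive attribute, along with everything it causes, leaves the prediction unchanged (Kusner et al., 2017). Given the causal model, this can be achieved exactly (Kusner et al., 2017; Zuo et al., 2023). In applications, even the causal order is usually unknown.

Zhou et al. (2024a) propose a pipeline for that situation. They fit an Invertible Latent Domain causal model (ILD; Zhou et al., 2024b), whose only causal input is a sparsity level $k$. They then average a pretrained predictor over factual and estimated counterfactual inputs, a step called PCF. They observe that fitting the data does not guarantee correct counterfactuals, and they suggest narrowing the search space further.

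Later theory also goes through correct counterfactuals. Zhou et al. (2024c) bound the unfairness of PCF by a Lipschitz constant times the counterfactual error. The sparsity term in the error bound of Zhou et al. (2024b) grows like $\sqrt k$. This growth is real: two causal orders can fit the same data exactly while their counterfactuals are a distance of order $\sqrt k$ apart. So the question is whether fairness requires approximately correct counterfactuals at all.

We show that it does not, for linear mixing, Lipschitz predictors and group distributions that are $\varepsilon$-close in curvature to Gaussians with a common covariance (Assumption 2.2). Write
$$\Delta(k,\varepsilon)=\min\Big\{1,\sqrt{\varepsilon\log(1+k\varepsilon)}\Big\}.$$
Our contributions in this setting are as follows.

1. **A limit for every method.** Even with unlimited data, no accurate predictor can guarantee Total Effect below a constant times $L\Delta(k,\varepsilon)$ (Theorem 3.1).
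2. **A guarantee without identification.** Every fitted $k$-sparse model gives the correct counterfactual *predictions* up to order $L\Delta(k,\varepsilon)$ plus an observable fit term. With $k$ equal to the dimension, optimal transport does so too (Theorem 4.3).
3. **An optimal algorithm.** A damped version of PCF attains the lower bound, and its risk never exceeds that of the best fair predictor of the true model (Theorem 4.4 and Corollary 4.5).

To guarantee Total Effect at most $\tau L$, the pointwise argument needs $k\lesssim\tau^2/\varepsilon^2$. Ours allows $k$ up to $\varepsilon^{-1}(e^{c\tau^2/\varepsilon}-1)$, and for small $\tau$ this is optimal up to the constant $c$. Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Notation

The sensitive attribute is $A\in\{0,1\}$, with $p_a=P(A=a)>0$ and $\sigma_A=\sqrt{p_0p_1}$. The features are $X\in\mathbb R^d$, and $P_a$ is their law given $A=a$. The target $Y$ has finite variance.

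We write $\gamma$ for the standard Gaussian measure and $T_\#\mu$ for the image of $\mu$ under $T$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive universal constants that may change between lines.

A $C^1$ map $T$ is *triangular* if $T_i$ depends only on $x_1,\dots,x_i$ and is, as a function of $x_i$, a bijection of $\mathbb R$ with positive derivative. Triangular maps form a group.

### 2.2 Counterfactual Fairness

In an invertible causal model, a counterfactual generating mechanism (CGM) $G$ sends the features of a person in group 0 to the features that person would have in group 1. A predictor is a pair $\psi=(\psi_0,\psi_1)$ with $\psi_a\in L^2(P_a)$. Its Total Effect and risk are
$$\mathrm{TE}_G(\psi)=\int|\psi_0-\psi_1\circ G|\,dP_0,\qquad \mathcal R(\psi)=\mathbb E(\psi_A(X)-Y)^2 .$$
Put $\|\psi\|_2^2=\mathbb E\psi_A(X)^2$. The Bayes predictor $\phi^*_a(x)=\mathbb E[Y\mid X=x,A=a]$ satisfies $\mathcal R(\psi)=\mathcal R(\phi^*)+\|\psi-\phi^*\|_2^2$.

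PCF with a CGM $G$ turns a predictor $\phi$ into $\phi^G$, where
$$\phi^G_0=p_0\phi_0+p_1\,\phi_1\circ G,\qquad \phi^G_1=p_1\phi_1+p_0\,\phi_0\circ G^{-1}.$$
Let $\mathcal R^*_G$ be the least risk subject to $\mathrm{TE}_G=0$. By Zhou et al. (2024a, Theorem 4.2), it is attained by $(\phi^*)^G$.

### 2.3 ILD with Linear Mixing

**Definition 2.1.** A *$k$-model* consists of an invertible matrix $B$ and triangular maps $F_0,F_1$ whose first $d-k$ components agree. It generates $X=BF_A(U)$, with $U\sim\gamma$ independent of $A$. Its CGM is $G=BF_1F_0^{-1}B^{-1}$. It is *compatible* if it reproduces $P_0$ and $P_1$.

This is the canonical ILD with a linear observation function. We identify a model with its CGM. The number $k$ bounds the number of latent descendants of $A$, direct or indirect, and $k=d$ imposes no sparsity. The graph may be dense. When $B$ is a permutation, the observed features are the causal variables, in an unknown order.

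**Assumption 2.2.** Each $P_a$ has a density $e^{-V_a}$ with $V_a\in C^2$. For some $0<\varepsilon\le\frac12$ and some positive definite matrix $\Lambda$,
$$(1-\varepsilon)\Lambda\preceq\nabla^2V_a(x)\preceq(1+\varepsilon)\Lambda\qquad\text{for all }x,a.$$
Lipschitz constants and distances refer to the norm $(x^\top\Lambda x)^{1/2}$.

The assumption concerns only observed distributions. The group means are arbitrary, and $V_a$ may differ from a quadratic by any function with a small Hessian. An $L$-Lipschitz score has standard deviation at most $\sqrt2L$ within each group, by the Poincaré inequality. Total Effect of order $L$ is therefore the trivial level.

## 3 Issues with an Unknown Causal Order

We first show what no method can do. The obstruction already appears for linear Gaussian models on the observed features.

**Theorem 3.1.** *Let $d\ge2$, $1\le k\le d$, $0<\varepsilon\le\frac12$ and $L>0$, and fix $p_0,p_1$. There is a law of $(X,A,Y)$ with Gaussian $P_0,P_1$ satisfying Assumption 2.2 and with an $L$-Lipschitz Bayes predictor, for which the following holds. There are two compatible $k$-models $G,G'$, with linear mechanisms and permutation mixing, such that every predictor $\psi$ has $\mathcal R(\psi)\ge\mathcal R^*_{G'}$ and*
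$$\mathrm{TE}_G(\psi)+\sigma_A^{-1}\sqrt{\mathcal R(\psi)-\mathcal R^*_{G'}}\ \ge\ cL\,\Delta(k,\varepsilon).$$

No amount of data distinguishes $G$ from $G'$. Any method is therefore unfair in one of them or needlessly inaccurate in the other.

**Error in the counterfactuals.** For the same range of $k$ and $\varepsilon$, the proof also gives two compatible models with $\|G-G'\|_{L^2(P_0)}\ge c\varepsilon\sqrt k$. Thus no bound of the form "$L$ times the counterfactual error" can guarantee less than order $L\varepsilon\sqrt k$.

**Error from nonlinear mixing.** Some restriction on the mixing is necessary. Write $x=(y,z)\in\mathbb C\times\mathbb R$, and take $F_0=\mathrm{id}$ and $F_1(y,z)=(y,z+1)$. The smooth mixing $(y,z)\mapsto(e^{i\pi z}y,z)$ preserves both Gaussian group distributions, but it changes the CGM to $(y,z)\mapsto(-y,z+1)$. The predictor $\operatorname{Re}y$ is fair in one model and has constant Total Effect in the other. Here $k=1$ and $\varepsilon$ is arbitrarily small.

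## 4 Fair Algorithm with Unidentified Counterfactuals

### 4.1 Estimating Counterfactual Predictions

Two models that fit the same data differ by a map that preserves the noise distribution. Such a map can move points far while barely changing any fixed Lipschitz function. Our first result quantifies this. It does not use Assumption 2.2.

**Theorem 4.1.** *Let $h$ be a $\gamma$-preserving bijection of $\mathbb R^m$, with $h$ and $h^{-1}$ locally Lipschitz. Let $U\sim\gamma$ and $J=Dh(U)$, and suppose $\|J\|$ and $\|J^{-1}\|$ are integrable. For every measurable field $\Omega=\Omega(U)$ of antisymmetric matrices and every $L$-Lipschitz $f$,*
$$\|f\circ h-f\|_{L^2(\gamma)}\le L\Big(\sqrt{\mathbb E\|J^\top+J^{-1}-2I-\Omega\|}+2\sqrt{\mathbb E\|\Omega\|_F^2}\Big).$$

For example, if $\|J-I\|\le\delta\le\frac12$, the bound with $\Omega=0$ is at most $L\sqrt{3\delta}$. The displacement $|h(U)-U|$ can meanwhile be of order $\delta\sqrt m$.

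We combine this with an exponential tail bound for the singular values of triangular Jacobians (Lemma B.4). The outcome is that Lipschitz functions can hardly distinguish any causal order from optimal transport.

**Theorem 4.2.** *Let $\mu_0,\mu_1$ be measures on $\mathbb R^m$ satisfying Assumption 2.2 with $\Lambda=I$. Let $T$ be the triangular map from $\mu_0$ to $\mu_1$ in any orthonormal basis, and let $T_{\rm OT}$ be the optimal transport map for the quadratic cost. For every $L$-Lipschitz $f$,*
$$\|f\circ T-f\circ T_{\rm OT}\|_{L^2(\mu_0)}\le CL\,\Delta(m,\varepsilon).$$

Now let $\hat G$ be any fitted $k$-model, compatible or not. Its *fit error* $\eta\ge0$ is defined by
$$\eta^2=\max\{\mathrm{KL}(\hat G_\#P_0\,\|\,P_1),\ \mathrm{KL}(P_1\,\|\,\hat G_\#P_0)\}.$$
It compares generated counterfactuals with real members of the other group. It does not involve the true model.

**Theorem 4.3.** *Under Assumption 2.2, let $G$ be a compatible $k$-model and let $\hat G$ be any $k$-model. For every $L$-Lipschitz $f$,*
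$$\max\big\{\|f\circ\hat G-f\circ G\|_{L^2(P_0)},\ \|f\circ\hat G^{-1}-f\circ G^{-1}\|_{L^2(P_1)}\big\}\le\delta:=L\big(C_0\Delta(k,\varepsilon)+2\eta\big),$$
*where $C_0$ is universal. If instead $\hat G$ is the optimal transport map from $P_0$ to $P_1$ for the cost $(x-y)^\top\Lambda(x-y)$, the same holds with $\delta=C_0L\Delta(d,\varepsilon)$.*

The fitted model may have the wrong graph, the wrong mixing and the wrong set of affected variables.

### 4.2 Postprocessing Algorithm with Pretrained Models

PCF with a wrong CGM may correct more than fairness requires. We avoid this by stopping slightly short of the full correction.

> **Algorithm 1: Damped PCF**
>
> **Input:** pretrained predictor $\phi$, fitted CGM $\hat G$, tolerance $\delta$ from Theorem 4.3.
>
> 1. Compute $\hat D=\|\phi^{\hat G}-\phi\|_2$.
> 2. Set $\lambda=\max\{0,1-\sigma_A\delta/\hat D\}$, with $\lambda=0$ if $\hat D=0$.
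>
> **Output:** $\hat\psi=(1-\lambda)\phi+\lambda\phi^{\hat G}$.

**Theorem 4.4.** *In either case of Theorem 4.3, let $\phi_0,\phi_1$ be $L$-Lipschitz. The following hold simultaneously for all compatible $k$-models $G$.*

1. *PCF satisfies $\mathrm{TE}_G(\phi^{\hat G})\le\delta$ and $\|\phi^{\hat G}-\phi^G\|_2\le\sigma_A\delta$.*
2. *Damped PCF satisfies $\mathrm{TE}_G(\hat\psi)\le3\delta$ and $\|\hat\psi-\phi\|_2\le\|\phi^G-\phi\|_2$. In particular, if $\phi=\phi^*$ then $\mathcal R(\hat\psi)\le\mathcal R^*_G$.*

To state optimality, call a law of $(X,A,Y)$ an *instance* if it satisfies Assumption 2.2, admits a compatible $k$-model, and has an $L$-Lipschitz Bayes predictor. Call $\psi$ *accurate* if $\mathcal R(\psi)\le\mathcal R^*_G$ for all compatible $k$-models $G$.

**Corollary 4.5 (Minimax rate).** *For all $d\ge2$, $1\le k\le d$ and $0<\varepsilon\le\frac12$,*
$$cL\,\Delta(k,\varepsilon)\ \le\ \sup_{\text{instances}}\ \inf_{\psi\text{ accurate}}\ \sup_{G\text{ compatible}}\mathrm{TE}_G(\psi)\ \le\ CL\,\Delta(k,\varepsilon).$$

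By Theorem 3.1, the lower bound survives an excess risk of up to a small constant times $\sigma_A^2L^2\Delta^2$.

The rate has three regimes:

| Sparsity | Minimax Total Effect, up to constants |
|---|---|
| $k\varepsilon\le2$ | $L\varepsilon\sqrt k$ |
| $2\le k\varepsilon\le e^{1/\varepsilon}$ | $L\sqrt{\varepsilon\log(k\varepsilon)}$ |
| $k\varepsilon\ge e^{1/\varepsilon}$ | $L$ |

When $k\varepsilon\ge2$, knowing the sparsity improves on knowing nothing only by replacing $\log(d\varepsilon)$ with $\log(k\varepsilon)$.

## 5 Conclusion and Future Works

For linearly mixed invertible models under Assumption 2.2, we have found the price of not knowing the causal graph, up to universal constants. Fitting the observed distributions and postprocessing is minimax optimal there, although it can produce counterfactuals far from the truth.

The results have three limitations. They are population statements, and we give no sample or running-time bounds for making $\eta$ small. They cover Lipschitz scores of continuous features. Finally, Assumption 2.2 requires both groups to be close in curvature to one Gaussian shape. Theorem 3.1 shows that the groups' shapes must be close to each other, but we do not know whether the common shape can be an arbitrary well-conditioned log-concave law.

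## A Related Works

**Counterfactual Fairness.** The closest guarantees are those of Zhou et al. (2024b,c). They allow nonlinear mixing and more general distributions, but they control fairness only through counterfactual error. Russell et al. (2017) enforce approximate fairness over a given list of models. Zuo et al. (2022) use a partially known graph, and Valério et al. (2026) evaluate fairness over bootstrapped graphs. We know of no earlier matching upper and lower bounds over all causal orders.

**Counterfactual Generation.** Nasr-Esfahany et al. (2023) and Braun et al. (2026) identify counterfactuals from a known structure or from auxiliary covariates. De Lara et al. (2024) advocate optimal transport and show that it equals the causal counterfactual in special cases, including linear additive models. Theorem 4.3 justifies its use for Lipschitz predictors in models where the two maps differ.

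**Techniques.** Lemma B.2 is known (Talagrand, 1996; Bogachev et al., 2005). Deriving derivative bounds from it, as in Lemma B.3, follows Kolesnikov (2010). Theorem 4.1 uses the Ornstein–Uhlenbeck interpolation of Stein's method, and is related in spirit to the commutator estimates of Ambrosio and Figalli (2009).

The logarithm has the same source as in triangular truncation of matrices (Gohberg and Krein, 1970; Kwapień and Pełczyński, 1970) and in matrix Carleson embeddings (Nazarov et al., 2002). Lemma B.4 is an estimate of that type, proved with the projections of Cuculescu (1971). Lemma B.1 uses a random partition like that of Karger et al. (1998).

## B Proofs

We use the following standard results.

- **Caffarelli's theorem** (Caffarelli, 2000; in this form, Chewi and Pooladian, 2023). If $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I$, the optimal transport map from $e^{-V}$ to $e^{-W}$ is $\sqrt{\beta/\alpha}$-Lipschitz. It is the gradient of a convex function, and its inverse is the optimal map in the other direction.
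- **The log-Sobolev inequality** (Bakry and Émery, 1985). If $\nu=e^{-V}$ with $\nabla^2V\succeq\alpha I$, then $\mathrm{KL}(\mu\|\nu)\le\frac1{2\alpha}\int|\nabla\log\frac{d\mu}{d\nu}|^2d\mu$.
- **Prékopa's theorem** (1973). Marginals of log-concave functions are log-concave.
- **Hilbert's inequality** (Hardy et al., 1952). The matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has norm at most $\pi$.

### B.1 Proof of Theorem 3.1

We first construct a Lipschitz function that detects a small rotation of many planes.

**Lemma B.1.** *Let $q\ge1$ be an integer and $0<\theta\le\pi/(14q)$. There is a 2-Lipschitz $f:\mathbb C^q\to\mathbb R$ with $\mathbb E|f(e^{i\theta}Z)-f(Z)|\ge c\theta\sqrt q$, where $Z$ is standard Gaussian on $\mathbb R^{2q}=\mathbb C^q$.*

*Proof.* Put $\nu=14q$ and $b(\zeta)=|\zeta|\,(1+\nu^{-1}\cos(\nu\arg\zeta))$, with $b(0)=0$. This function is 2-Lipschitz. Draw $m=2^{q-1}$ independent uniform unit vectors $w_j\in\mathbb C^q$, and set $f(z)=\max_jb(\langle z,w_j\rangle)$.

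Fix a unit vector $z$. For $0\le s<1$ we have $P(|\langle z,w_j\rangle|^2>s)=(1-s)^{q-1}$. Consider the event that one of the numbers $|\langle z,w_j\rangle|^2$ exceeds $\frac12+\frac1{4q}$ and all the others are at most $\frac12$. Its probability is
$$\Big(1-\frac1{2q}\Big)^{q-1}\Big(1-\frac1m\Big)^{m-1}\ge\frac1{2e}.$$

On this event, the largest modulus exceeds the others by more than $1/(7q)=2/\nu$. Since $|b(\zeta)-|\zeta||\le1/\nu$ on the unit disc, the same index attains the maximum at $z$ and at $e^{i\theta}z$. The phase $\alpha$ of that inner product is uniform and independent of the moduli. The conditional mean of $|f(e^{i\theta}z)-f(z)|$ is therefore at least
$$\frac{\mathbb E|\cos(\nu\alpha+\nu\theta)-\cos\nu\alpha|}{\sqrt2\,\nu}=\frac{4\sin(\nu\theta/2)}{\sqrt2\,\pi\nu}\ge c\theta .$$
By homogeneity and Fubini's theorem, some choice of the $w_j$ gives $\mathbb E|f(e^{i\theta}Z)-f(Z)|\ge c\theta\,\mathbb E|Z|\ge c\theta\sqrt q$. ∎

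*Proof of Theorem 3.1.* Let $\tau=\Delta(k,\varepsilon)^2$, and let $c_1$ be a small universal constant.

**Step 1: a block.** We choose a strictly lower triangular matrix $N$, a number $t>0$ and an integer $q\ge1$ with
$$\|N\|\le1\le\|N-N^\top\|,\qquad t\|N+N^\top\|\le10c_1\varepsilon,\qquad t\le c_1,\qquad tq\le8c_1,\qquad t^2q\ge c_1^2\tau/3.\tag{1}$$

If $k\varepsilon\le16$, take the $2\times2$ matrix $N=e_2e_1^\top$, with $t=c_1\varepsilon$ and $q=\max\{1,\lfloor k/2\rfloor\}$. Then (1) holds because $q\ge k/3$ and $\tau\le k\varepsilon^2$.

If $k\varepsilon>16$, then $\tau\ge\varepsilon$. Take $t=c_1\tau$, $q=\lceil1/\tau\rceil$ and $n=\lfloor k/(2q)\rfloor$. Then $n\ge\max\{4,k\varepsilon/8\}$, so $1+k\varepsilon\le n^3$ and $\tau\le3\varepsilon\log n$. Let $H$ be the $n\times n$ matrix with $H_{ij}=1/(i-j)$ for $i>j$ and zeros elsewhere. Put
$$\kappa=\sum_{l=1}^{n-1}\frac1l\ge\log n,\qquad N=\frac1\kappa\,H\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
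Writing $H$ as a sum of shifts gives $\|N\|\le1$. Hilbert's inequality gives $\|N+N^\top\|=\|H-H^\top\|/\kappa\le\pi/\kappa$. Testing on the all-ones vector gives
$$\|N-N^\top\|=\frac{\|H+H^\top\|}\kappa\ge\frac2\kappa\sum_{l=2}^n\frac1l\ge1.$$
Hence (1) holds in this case too.

**Step 2: two causal orders.** Let $\Gamma=e^{tN}$, which is lower triangular with unit diagonal. Define
$$\Lambda_0=\tfrac12(\Gamma+\Gamma^\top),\qquad\Lambda_1=\tfrac12(\Gamma^{-1}+\Gamma^{-\top}).$$
Both equal $I+O(t)$, and $\Gamma^\top\Lambda_1\Gamma=\Gamma\Lambda_1\Gamma^\top=\Lambda_0$. So both $\Gamma$ and $\Gamma^\top$ push $\mathcal N(0,\Lambda_0^{-1})$ to $\mathcal N(0,\Lambda_1^{-1})$. The matrix $\Lambda_0-\Lambda_1$ is the symmetric part of $e^{tN}-e^{-tN^\top}$. Therefore
$$\|\Lambda_0-\Lambda_1\|\le e^t\,t\|N+N^\top\|\le20c_1\varepsilon.$$

Let $P_a$ consist of $q$ independent copies of $\mathcal N(0,\Lambda_a^{-1})$, padded to dimension $d$ with standard Gaussian coordinates. For small $c_1$, Assumption 2.2 holds with $\Lambda$ the precision matrix of $P_0$.

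Let $G$ act as $\Gamma$ on every block and let $G'$ act as $\Gamma^\top$, both fixing the padding. List the padding first. Then $G$ is triangular in the forward order of the block coordinates, and $G'$ is triangular in the reverse order.

If $k\ge2$, the blocks contain at most $k$ coordinates. If $k=1$, there is one block of size two, and each map changes only the last coordinate in its order. Taking $F_0$ to be the Cholesky factor of the covariance in the relevant order shows that $G$ and $G'$ are compatible $k$-models.

So far we have not used $tq\le8c_1$. The first choice of block is thus valid in this step for every $k$, and it gives $\|G-G'\|_{L^2(P_0)}\ge ct\sqrt q\ge c\varepsilon\sqrt k$, as claimed in Section 3.

**Step 3: a predictor that separates them.** The matrix $\Gamma^{-\top}\Gamma$ preserves $\mathcal N(0,\Lambda_0^{-1})$. Hence
$$Q=\Lambda_0^{1/2}\Gamma^{-\top}\Gamma\Lambda_0^{-1/2}=I+t(N-N^\top)+O(t^2)$$
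is orthogonal. For small $c_1$ we have $t/2\le\|Q-I\|\le3t$, so $Q$ rotates some plane by an angle $\theta\in[t/2,4t]$. Also $\theta q\le32c_1\le\pi/14$.

Let $Z(x)\in\mathbb C^q$ collect the components of $\Lambda^{1/2}x$ in this plane, one from each block. Under $P_0$ it is standard Gaussian, and $Z(G'^{-1}Gx)=e^{i\theta}Z(x)$. With $f$ from Lemma B.1, define
$$\phi_0=\tfrac L4\,f\circ Z,\qquad\phi_1=\phi_0\circ G'^{-1},\qquad Y=\phi_A(X).$$
Both functions are $L$-Lipschitz, since $G'^{-1}=I+O(t)$. The Bayes predictor $\phi$ is fair under $G'$, so $\mathcal R(\psi)-\mathcal R^*_{G'}=\|\psi-\phi\|_2^2$. Under $G$, Lemma B.1 and (1) give $\mathrm{TE}_G(\phi)\ge cL\theta\sqrt q\ge cL\sqrt\tau$. Finally, by Cauchy–Schwarz,
$$\mathrm{TE}_G(\phi)\le\mathrm{TE}_G(\psi)+\sum_a\|\psi_a-\phi_a\|_{L^2(P_a)}\le\mathrm{TE}_G(\psi)+\sigma_A^{-1}\|\psi-\phi\|_2.\qquad∎$$

### B.2 Proof of Theorem 4.1

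By scaling and approximation in $L^2(\gamma)$, assume that $f$ is smooth, compactly supported and 1-Lipschitz. Let $U'=h(U)$, and let $Z\sim\gamma$ be independent of $U$. For $r\in[0,1]$ put
$$s=\sqrt{1-r^2},\qquad U_r=rU+sZ,\qquad U'_r=rU'+sZ,$$
$$D_r=f(U'_r)-f(U_r),\qquad e(r)=\mathbb ED_r^2.$$
The function $e$ is continuous, $e(0)=0$, and $e(1)$ is the square of the quantity to be bounded.

Define $\Psi_r(x,y)=\mathbb E f(rx+sZ)f(ry+sZ)$. Both $U_r$ and $U'_r$ have law $\gamma$, so $e(r)=2\int f^2d\gamma-2\mathbb E\Psi_r(U,U')$. For $0<r<1$, differentiation and integration by parts in $Z$ give
$$r\,\partial_r\Psi_r=x\cdot\nabla_x\Psi_r+y\cdot\nabla_y\Psi_r-\sum_i(\partial_{x_i}+\partial_{y_i})^2\Psi_r .$$

Evaluate at $(U,U')$, and integrate by parts first in $U$ and then in $U'$. This is legitimate because $\Psi_r$ has bounded derivatives and $J,J^{-1}$ are integrable. We obtain
$$\mathbb E[U\cdot\nabla_x\Psi_r]=\mathbb E\Big[\sum_i\partial_{x_i}^2\Psi_r+\sum_{i,j}J_{ji}\,\partial_{x_i}\partial_{y_j}\Psi_r\Big],$$
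$$\mathbb E[U'\cdot\nabla_y\Psi_r]=\mathbb E\Big[\sum_j\partial_{y_j}^2\Psi_r+\sum_{i,j}(J^{-1})_{ij}\,\partial_{x_i}\partial_{y_j}\Psi_r\Big].$$
The pure second derivatives cancel. With $M=J^\top+J^{-1}-2I$, $v=\nabla f(U_r)$ and $v'=\nabla f(U'_r)$, what remains is
$$e'(r)=-2r\,\mathbb E[v^\top Mv'].$$

Let $\alpha=\mathbb E\|M-\Omega\|$ and $\beta^2=\mathbb E\|\Omega\|_F^2$, which we may assume finite. The matrix $M-\Omega$ contributes at most $\alpha$ to this expectation. For the rest, antisymmetry gives
$$s\,v^\top\Omega v'=s\,v^\top\Omega(v'-v)=(\Omega^\top v)\cdot\nabla_ZD_r .$$
The divergence of $\Omega^\top v$ in $Z$ is $s\operatorname{tr}(\Omega^\top\nabla^2f(U_r))=0$. Integrating by parts in $Z$ and using $|v|\le1$,
$$s\,|\mathbb E\,v^\top\Omega v'|=|\mathbb E\,D_r\,v^\top\Omega Z|\le\beta\sqrt{e(r)}.$$

Put $\bar e=\max_re(r)$. Since $\int_0^12r\,dr=1$ and $\int_0^1(2r/s)\,dr=2$, we get $\bar e\le\alpha+2\beta\sqrt{\bar e}$. Hence $\sqrt{\bar e}\le\sqrt\alpha+2\beta$. ∎

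### B.3 Proof of Theorem 4.2

We begin with a known transport inequality and include its short proof.

**Lemma B.2.** *Let $\nu=e^{-V}$, where $V\in C^2$ has bounded Hessian and $\nabla^2V\succeq\alpha I$ with $\alpha>0$. Every triangular $T$ satisfies*
$$\frac\alpha2\int|T(x)-x|^2d\nu\le\mathrm{KL}(T_\#\nu\|\nu).$$

*Proof.* Assume the right side is finite. Then $T\in L^2(\nu)$, because $\nu$ has Gaussian tails. By change of variables and strong convexity,
$$\mathrm{KL}=\int\Big[V\circ T-V-\sum_i\log\partial_iT_i\Big]d\nu\ge\int\Big[\nabla V\cdot(T-x)+\frac\alpha2|T-x|^2-\sum_i\log\partial_iT_i\Big]d\nu.$$
Integration by parts gives $\int\partial_iV\,(T_i-x_i)\,d\nu=\int(\partial_iT_i-1)\,d\nu$. It is justified by cutoffs and monotone convergence, since $\partial_iT_i>0$. Now use $u-1-\log u\ge0$. ∎

In particular, the triangular map between two such measures is unique.

Fix $\mu=e^{-V}$ on $\mathbb R^m$ with $\|\nabla^2V-I\|\le\varepsilon\le\frac12$, and let $X\sim\mu$. Let $R$ be the triangular map from $\mu$ to $\gamma$. Its component $R_i$ is the standard normal quantile of the conditional distribution function of $X_i$ given $X_{<i}$.

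Put $N=DR(X)-I$. We regard $\mathbb R^i$ as the span of the first $i$ coordinates. The $i$-th row $n_i$ of $N$ then lies in $\mathbb R^i$ and is a function of $X_{\le i}$.

**Lemma B.3.** *We have $|n_i|^2\le7\varepsilon^2$ and $\mathbb E\|DR(X)^{-1}\|_F^2\le2m$. Moreover, for all $i$ and all $v\in\mathbb R^i$,*
$$\mathbb E\Big[\sum_{j\ge i}(n_j\cdot v)^2\,\Big|\,X_{\le i}\Big]\le9\varepsilon^2|v|^2.\tag{2}$$

*Proof.* Let $e^{-W}$ be the density of $X_{\le i}$. Differentiating under the integral gives $\nabla^2W\preceq(1+\varepsilon)I$, and Prékopa's theorem gives $\nabla^2W\succeq(1-\varepsilon)I$. Caffarelli's theorem in one dimension then yields $\sqrt{1-\varepsilon}\le\partial_iR_i\le\sqrt{1+\varepsilon}$.

Fix $y\in\mathbb R^{i-1}$, a unit vector $w\in\mathbb R^{i-1}$ and $t>0$. The function
$$s\mapsto W(y+tw,s+2\varepsilon t)-W(y,s)$$
has derivative at least $t(2\varepsilon(1-\varepsilon)-\varepsilon)\ge0$. A monotone likelihood ratio implies stochastic ordering, so $R_i(y+tw,s+2\varepsilon t)\ge R_i(y,s)$. Letting $t\to0$ for both $w$ and $-w$ gives $|\partial_wR_i|\le2\varepsilon\,\partial_iR_i$. Thus $|n_i|^2\le4\varepsilon^2(1+\varepsilon)+\varepsilon^2\le7\varepsilon^2$.

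Next fix $y\in\mathbb R^i$. Let $\mu_y$ be the law of $X_{>i}$ given $X_{\le i}=y$, and let $R^y=R_{>i}(y,\cdot)$, which pushes $\mu_y$ to $\gamma$. Apply Lemma B.2 to $\gamma$ and the triangular map $R^{y+tv}\circ(R^y)^{-1}$. Together with the log-Sobolev inequality, this gives
$$\int|R^{y+tv}-R^y|^2d\mu_y\le2\,\mathrm{KL}(\mu_y\|\mu_{y+tv})\le\frac{\varepsilon^2t^2|v|^2}{1-\varepsilon}.$$
Here we used that the off-diagonal blocks of $\nabla^2V$ have norm at most $\varepsilon$. By Fatou's lemma, the terms with $j>i$ in (2) contribute at most $2\varepsilon^2|v|^2$. The term $j=i$ contributes at most $7\varepsilon^2|v|^2$.

Finally, apply Lemma B.2 to $\mu$ and the map $x\mapsto R^{-1}(R(x)+te_j)$, for which the divergence is $t^2/2$. Fatou's lemma gives $\mathbb E|DR(X)^{-1}e_j|^2\le1/(1-\varepsilon)\le2$. Sum over $j$. ∎

**Lemma B.4.** *For every $t\ge0$, the expected number of singular values of $N$ exceeding $t$ is at most $4m\,e^{-t/(13\varepsilon)}$.*

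*Proof.* First take $t=9\varepsilon(\ell+1)$ for an integer $\ell\ge1$. Let $b$ be the spectral projection of $N^\top N=\sum_in_in_i^\top$ onto eigenvalues above $t^2$. Put $\beta=\mathbb E\operatorname{tr}b$ and $b_i=\mathbb E[b\mid X_{\le i}]$. Then $0\preceq b_i\preceq I$ and
$$t^2\beta\le\mathbb E\sum_in_i^\top b\,n_i=\mathbb E\sum_in_i^\top b_i\,n_i.\tag{3}$$

Call $\{0\}=\mathcal L_0\subseteq\mathcal L_1\subseteq\dots\subseteq\mathcal L_m$ an *adapted chain* if each $\mathcal L_i$ is a subspace of $\mathbb R^i$ determined by $X_{\le i}$. Write $\Pi_{\mathcal L}$ for orthogonal projection onto $\mathcal L$. Applying (2) to an orthonormal basis of each $\mathcal L_i\ominus\mathcal L_{i-1}$ and summing over $i$ gives
$$\mathbb E\sum_j|\Pi_{\mathcal L_j}n_j|^2\le9\varepsilon^2\,\mathbb E\dim\mathcal L_m.\tag{4}$$

For $\lambda>0$, build an adapted chain $\mathcal K^\lambda_i$ as follows. Compress $b_i$ to $\mathbb R^i\ominus\mathcal K^\lambda_{i-1}$, and add to $\mathcal K^\lambda_{i-1}$ the eigenvectors with eigenvalue above $\lambda$. Then
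$$v^\top b_iv\le\lambda|v|^2\qquad\text{for }v\in\mathbb R^i\ominus\mathcal K_i^\lambda.$$
Let $\Pi_i$ project onto the part added at step $i$. These projections are mutually orthogonal, and $\Pi_i$ is determined by $X_{\le i}$. Hence
$$\lambda\,\mathbb E\dim\mathcal K^\lambda_m\le\sum_i\mathbb E\operatorname{tr}(\Pi_ib_i)=\sum_i\mathbb E\operatorname{tr}(\Pi_ib)\le\beta .$$

For $1\le q\le\ell$, put $\mathcal L_i^q=\mathcal K_i^{1/2}+\dots+\mathcal K_i^{2^{-q}}$. This is an adapted chain with $\mathbb E\dim\mathcal L_m^q\le2^{q+1}\beta$. Put also $\mathcal L_i^0=\{0\}$ and $\mathcal L_i^{\ell+1}=\mathbb R^i$.

Split $n_i=\sum_{q=1}^{\ell+1}v_q$ with $v_q\in\mathcal L_i^q\ominus\mathcal L_i^{q-1}$. Then $v_q^\top b_iv_q\le2^{1-q}|v_q|^2$. Since $b_i\succeq0$, Cauchy–Schwarz gives
$$n_i^\top b_in_i\le(\ell+1)\sum_{q=1}^{\ell+1}2^{1-q}|\Pi_{\mathcal L_i^q}n_i|^2.$$
Combining this with (3) and (4),
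$$81\varepsilon^2(\ell+1)^2\beta\le9\varepsilon^2(\ell+1)\big(4\ell\beta+2^{-\ell}m\big).$$
Thus $\beta\le2^{-\ell}m$.

For general $t\ge18\varepsilon$, take $\ell=\lfloor t/(9\varepsilon)\rfloor-1$ to obtain the bound $4m\,2^{-t/(9\varepsilon)}$. For $t<18\varepsilon$ that bound exceeds $m$ and is trivial. Finally, $(\log2)/9>1/13$. ∎

**Lemma B.5.** *Let $S$ be the optimal transport map from $\gamma$ to $\mu$, and let $h=R\circ S$. Every 1-Lipschitz $g$ satisfies $\|g\circ h-g\|_{L^2(\gamma)}\le C\Delta(m,\varepsilon)$.*

*Proof.* Put $\rho=\varepsilon\log(1+m\varepsilon)$, so that $\rho\ge\frac23\varepsilon^2$. The map $h$ preserves $\gamma$, so the Gaussian Poincaré inequality bounds the left side by 2. We may therefore assume $\rho\le1/104$.

By Caffarelli's theorem, $S$ is bi-Lipschitz. Almost everywhere, $DS$ is symmetric with eigenvalues in $[(1+\varepsilon)^{-1/2},(1-\varepsilon)^{-1/2}]$, so $\|DS-I\|\le\varepsilon$. Take $X=S(U)$. Then $J=Dh(U)=(I+N)DS$, and Lemma B.3 gives
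$$\mathbb E\|J\|^2+\mathbb E\|J^{-1}\|^2\le Cm.\tag{5}$$

Write $N=N_1+N_2$, where $N_1$ is obtained by capping the singular values of $N$ at $13\rho$. Lemma B.4 gives
$$\mathbb E\|N_2\|_F^2\le\int_{13\rho}^\infty2(t-13\rho)\,4m\,e^{-t/(13\varepsilon)}dt=\frac{1352\,m\varepsilon^2}{1+m\varepsilon}\le1352\rho .$$
In particular, $\mathbb E\|N\|^2\le C\rho$.

Set $\Omega_j=(N_jDS)^\top-N_jDS$. Since $DS$ is symmetric, $J^\top-J=\Omega_1+\Omega_2$. Hence
$$J^\top+J^{-1}-2I=\Omega_1+\Omega_2+K,\qquad K=J+J^{-1}-2I=(J-I)^2J^{-1}.$$
We have $\|\Omega_1\|\le C\rho$ and $\mathbb E\|\Omega_2\|_F^2\le C\rho$. It remains to bound $\mathbb E\|K\|$.

On the event $\|N\|\le\frac12$, we have $\|J^{-1}\|\le3$ and $\|K\|\le C(\varepsilon^2+\|N\|^2)$. This event contributes at most $C\rho$.

The complementary event has probability at most $4me^{-1/(26\varepsilon)}$ by Lemma B.4. By (5) and Cauchy–Schwarz, it contributes at most $Cme^{-1/(52\varepsilon)}$. Since $\rho\le1/104$, we have $m\le\varepsilon^{-1}e^{1/(104\varepsilon)}$. This contribution is therefore at most $C\varepsilon^{-1}e^{-1/(104\varepsilon)}\le C\varepsilon^2\le C\rho$.

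Now apply Theorem 4.1 with $\Omega=\Omega_2$. ∎

*Proof of Theorem 4.2.* The hypotheses and $T_{\rm OT}$ do not depend on the orthonormal basis, so use the one in which $T$ is triangular. Define $R_a,S_a,h_a$ as above for $\mu_a$, so that $T=R_1^{-1}R_0$. Put $h_*=S_1^{-1}T_{\rm OT}S_0$ and $g=f\circ S_1$. The function $g$ is $\sqrt2L$-Lipschitz, and
$$f\circ T\circ S_0=g\circ h_1^{-1}\circ h_0,\qquad f\circ T_{\rm OT}\circ S_0=g\circ h_* .$$

For a $\gamma$-preserving bijection $h$, write $[h]=\|g\circ h-g\|_{L^2(\gamma)}$. Then $[h^{-1}]=[h]$ and $[hh']\le[h]+[h']$. The quantity to be bounded is thus at most $[h_0]+[h_1]+[h_*]$. Lemma B.5 handles the first two terms.

By Caffarelli's theorem, the Jacobian $J$ of $h_*$ is almost everywhere a product of three symmetric matrices $I+E_j$. Each has $\|E_j\|\le2\varepsilon$ and eigenvalues in $[3^{-1/2},3^{1/2}]$. The first-order terms of $J^\top$ and $J^{-1}$ are $\sum_jE_j$ and $-\sum_jE_j$, so $\|J^\top+J^{-1}-2I\|\le C\varepsilon^2$. Theorem 4.1 with $\Omega=0$ gives $[h_*]\le CL\varepsilon\le CL\Delta(m,\varepsilon)$. ∎

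### B.4 Proof of Theorem 4.3

Replacing $X$ by $\Lambda^{1/2}X$ preserves the class of $k$-models, so assume $\Lambda=I$. Exchanging the groups reduces the second norm to the first, because $\mathrm{KL}(\hat G^{-1}_\#P_1\|P_0)=\mathrm{KL}(P_1\|\hat G_\#P_0)$.

Factor the mixing matrix of $G$ as $B=QB'$, with $Q$ orthogonal and $B'$ lower triangular with positive diagonal. The maps $B'F_a$ are triangular, and their first $d-k$ components agree. So $G$ is triangular in an orthonormal basis $q_1,\dots,q_d$, and it moves points only along $W=\operatorname{span}(q_{d-k+1},\dots,q_d)$. The claim for optimal transport now follows from Theorem 4.2.

For a fitted $k$-model $\hat G$, define $\hat W$ in the same way. Put $E=W+\hat W$, so that $\dim E\le2k$. Both maps preserve every fibre $y+E$ with $y\in E^\perp$.

On each fibre, $G$ is triangular in the basis formed by an orthonormal basis of $E\ominus W$ followed by $q_{d-k+1},\dots,q_d$. Likewise, $\hat G$ is triangular in an analogous orthonormal basis of $E$.

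The laws $P_0$, $P_1$ and $\hat G_\#P_0$ have the same marginal on $E^\perp$. The conditional laws $P_a^y$ on the fibres satisfy Assumption 2.2. For almost every $y$, the map $G$ pushes $P_0^y$ to $P_1^y$.

Let $T^y$ be the triangular map from $P_0^y$ to $P_1^y$ in the basis associated with $\hat G$. Apply Theorem 4.2 to both $G$ and $T^y$, comparing each with the same optimal transport map. This gives
$$\|f\circ G-f\circ T^y\|_{L^2(P_0^y)}\le CL\Delta(2k,\varepsilon)\le C_0L\Delta(k,\varepsilon).$$

The map $\hat G\circ(T^y)^{-1}$ is triangular and pushes $P_1^y$ to $\hat G_\#P_0^y$. Lemma B.2 with $\alpha=\frac12$ gives
$$\|\hat G-T^y\|_{L^2(P_0^y)}^2\le4\,\mathrm{KL}(\hat G_\#P_0^y\|P_1^y).$$
Hence
$$\|f\circ\hat G-f\circ G\|_{L^2(P_0^y)}\le L\Big(C_0\Delta(k,\varepsilon)+2\sqrt{\mathrm{KL}(\hat G_\#P_0^y\|P_1^y)}\Big).$$
Take the $L^2$ norm in $y$. By the chain rule for relative entropy, the mean of the conditional divergences is $\mathrm{KL}(\hat G_\#P_0\|P_1)\le\eta^2$. ∎

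### B.5 Proof of Theorem 4.4 and Corollary 4.5

By the definition of PCF,
$$\phi_0^{\hat G}-\phi_0^G=p_1(\phi_1\circ\hat G-\phi_1\circ G),\qquad\phi_1^{\hat G}-\phi_1^G=p_0(\phi_0\circ\hat G^{-1}-\phi_0\circ G^{-1}).$$
By Theorem 4.3, these have norms at most $p_1\delta$ in $L^2(P_0)$ and $p_0\delta$ in $L^2(P_1)$. Since $\mathrm{TE}_G(\phi^G)=0$, we get $\mathrm{TE}_G(\phi^{\hat G})\le\delta$. Also
$$\|\phi^{\hat G}-\phi^G\|_2^2\le(p_0p_1^2+p_1p_0^2)\,\delta^2=\sigma_A^2\delta^2.$$
This proves part 1.

For part 2, put
$$D=\|\phi^G-\phi\|_2=\sigma_A\|\phi_0-\phi_1\circ G\|_{L^2(P_0)}.$$
Part 1 gives $|D-\hat D|\le\sigma_A\delta$. Therefore
$$\|\hat\psi-\phi\|_2=\max\{0,\hat D-\sigma_A\delta\}\le D.$$
When $\phi=\phi^*$, this says that $\mathcal R(\hat\psi)\le\mathcal R(\phi^G)=\mathcal R_G^*$.

Next, $\mathrm{TE}_G(\phi)\le D/\sigma_A\le\hat D/\sigma_A+\delta$ and $(1-\lambda)\hat D\le\sigma_A\delta$. Convexity of the Total Effect gives
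$$\mathrm{TE}_G(\hat\psi)\le\lambda\delta+(1-\lambda)\big(\hat D/\sigma_A+\delta\big)\le3\delta .$$

For the upper bound in Corollary 4.5, run Algorithm 1 with $\phi=\phi^*$ and any compatible $\hat G$, so that $\eta=0$. For the lower bound, take the instance of Theorem 3.1. There every accurate $\psi$ has $\mathcal R(\psi)=\mathcal R^*_{G'}$, and hence $\mathrm{TE}_G(\psi)\ge cL\Delta(k,\varepsilon)$. ∎
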